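\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{hypothesis}{Planted CSP hypothesis}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Learning Disjoint Classifiers under Bounded Dependence:\\ A Conditionally Sharp Trade-off between Samples and Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A disjoint classifier, such as the nearest disjoint centroid rule, scores each of $k$ classes on its own block of features and predicts the class with the smallest score. If each block takes $N$ values, exhaustive search nearly matches the best such classifier using $O(N\log N)$ samples. We study what is possible in polynomial time, for fixed $k$, arbitrary labels, and features whose joint distribution is at most a constant times the product of the block marginals. For each $2\le t\le k$, we give an algorithm that uses $O(N^{t/2}\log N)$ samples and whose misclassification rate is at most $\alpha_{k,t}$ times the optimum, plus an arbitrarily small constant. Here $\alpha_{k,t}$ is the value of an extremal problem for $t$-wise independent variables. For $t<k$, no smaller factor is possible at sample size $N^{(t+1)/2-\eta}$. This holds unconditionally for statistical query learners, and for all polynomial-time learners under a planted constraint satisfaction hypothesis. The factor equals $1$ only when $t=k$, and $\alpha_{3,2}=4/3$. When $k\ge2(t+1)^2$, we show that $\alpha_{k,t}-1$ equals $\varphi^{-t}$ up to a polynomial in $t$, where $\varphi$ is the golden ratio.
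\end{abstract}

\section{Introduction}\label{sec:intro}

Many classifiers compute one score per class and report the class with the best score. In the nearest centroid classifier and its shrunken version \citep{tib}, the score is a distance to a class prototype. \citet{fl} proposed dividing the features into $k$ disjoint subsets, one per class, and measuring each distance on its own subset. They proved consistency for a normalized within-class sum of squares, and they suggested building other rules, such as nearest neighbors, on the same subsets. We call a rule a \emph{disjoint classifier} if each class is scored by some function of its own subset. Their theory leaves open whether one can efficiently learn to classify as accurately as the best rule of this kind.

The statistical case for disjointness is simple. If each subset takes $N$ values, then an unrestricted classifier has $N^k$ parameters, while a disjoint classifier has $kN$. For fixed $k$, order $N\log N$ samples therefore suffice to approach the best disjoint classifier. However, the learner that achieves this searches through exponentially many candidates, and it is not clear how much of the saving survives in polynomial time.

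Choosing the scores amounts to ranking $kN$ items, and the closest earlier algorithms are phrased in those terms. For $k=2$, the online gambling algorithm of \citet{hks} matches the best ranking from nearly linearly many samples. For general $k$, \citet{ewlk} come within a factor $O(\log k)$ of its error, with an additive regret that is quadratic in the number of items. Both results hold for all distributions. On the negative side, \citet{ewlk} show that factor $1$ is as hard as learning DNF formulas when $k$ is unbounded. \citet{dls} showed that the hardness of random constraint satisfaction problems (CSPs) can force efficient learners to use extra samples.

In this paper, we find the best factor for every fixed $k$ and every sample size $N^s$ with $s>1$ and $2s$ not an integer. We assume that the dependence between the subsets is bounded, we assume nothing about the labels, and the optimality rests on a planted CSP hypothesis. The answer is a step function of $s$. For three classes, the best factor is exactly $4/3$ when $1<s<3/2$, and factor $1$ is attainable when $s>3/2$. In general, factor $1$ becomes attainable at $s=k/2$, so in polynomial time disjointness saves only a square root over the unrestricted sample size $N^k$. A factor $1+\xi$ is much cheaper: the exponent needed to attain it for every $k$ is $(\frac12+o(1))\log_\varphi(1/\xi)$, where $\varphi=(1+\sqrt5)/2$. The lower bounds hold without any hypothesis for statistical query learners.

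The link between $t$-wise independence and the size $N^{t/2}$ is known for refuting uniformly random CSPs \citep{aow,kmow} and for solving planted ones \citep{fpv}. Our main task is to show that it also governs prediction, where the labels follow no model and the features are not uniform. We use a spectral estimator from tensor completion \citep{ms,xy}; see also \citet{bm}. We apply it inside a regularity argument that draws on \citet{fk}, the box partitions of \citet{dlr}, and the entropy method of \citet{tao}. The golden ratio comes from a separate inequality. \citet{eglnv} showed that $t$-wise independence determines the probability of an intersection up to $2^{-\Omega(t)}$, and \citet{bgp} and \citet{pyy} estimated the largest value of that probability. We show that its largest excess over the independent value is $\varphi^{-t}$, up to a polynomial factor. We are not aware of an earlier determination of this base.

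Section \ref{sec:problem} sets up the problem, and Section \ref{sec:theory} states the results. Section \ref{sec:algorithm} describes the algorithm, which is analyzed in Section \ref{sec:proof}. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:factor} evaluates the optimal factor. Section \ref{sec:discussion} discusses limitations and open questions.

\section{Problem Formulation}\label{sec:problem}

Write $[m]=\{1,\ldots,m\}$. The features are divided into $k\ge2$ disjoint blocks, and we write $X=(X_1,\ldots,X_k)$, where $X_j\in[N]$ is the value of the whole $j$-th block. For $T\subset[k]$, let $X_T=(X_j)_{j\in T}$. The training samples are independent copies of $(X,Y)$, where $Y\in[k]$ is the label. The misclassification rate of a possibly randomized classifier $h$ is $R(h)=P(h(X)\ne Y)$. A disjoint classifier has the form
\[
h_f(x)=\argmin_{1\le j\le k}f_j(x_j),\qquad f_j:[N]\to\mathbb{R},
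\]
and the optimal risk is $R^*=\min_fR(h_f)$. Ties always go to the smallest index. There are at most $(kN)!$ disjoint classifiers, so minimizing the training error over them gives expected risk at most $R^*+\varepsilon$ from $O(kN\log(kN)/\varepsilon^2)$ samples.

Two cases connect this setting with \citet{fl}.
\begin{enumerate}
\item Suppose each block is a categorical variable, coded as a standard basis vector $e_a\in\mathbb{R}^N$. Then the disjoint classifiers are exactly the nearest disjoint centroid rules with freely chosen centroids. Indeed, we may take all values $f_j(a)$ distinct. For $c_j=-\tau f_j$ we have $\|e_a-c_j\|_2^2=1+2\tau f_j(a)+O(\tau^2)$, which orders the classes as $f$ does when $\tau>0$ is small.
\item Suppose each block consists of $d$ features in $[0,1]$, recorded on a grid of width $1/m$. Then $N=m^d$, and $R^*$ is the best error of any disjoint rule at this resolution, including centroid rules and the nearest neighbor rule with class-specific distances.
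\end{enumerate}

We call the distribution \emph{$K$-bounded} if
\begin{equation}\label{eq:bounded}
P(X=x)\le K\prod_{j=1}^kP(X_j=x_j)\qquad\text{for all }x\in[N]^k.
\end{equation}
This places no restriction on the marginals, on the dependence inside a block, or on the law of $Y$ given $X$. In the second case above, a density between $a>0$ and $b$ gives $K=b/a^k$ at every resolution. If the blocks are independent within each class, as in the simulations of \citet{fl}, one can take $K=\sum_yP(Y=y)^{1-k}$.

A learner may output any classifier $\hat h$. It is \emph{efficient} if both training and prediction take time polynomial in $N$. A factor $\alpha$ is \emph{attainable} with $n(N)$ samples if, for all fixed $K$ and $\varepsilon>0$, some efficient learner using $n(N)$ samples satisfies
\begin{equation}\label{eq:goal}
\E R(\hat h)\le\alpha R^*+\varepsilon
\end{equation}
for all large $N$ and all $K$-bounded distributions.

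The best factor will be given by a problem that does not involve $N$. Let $2\le t\le k$. A pair $(U,Y)$ of a random vector $U\in\mathbb{R}^k$ and a label $Y\in[k]$ is \emph{$t$-admissible} if $Y$ and any $t$ coordinates of $U$ are mutually independent. Define $\alpha_{k,t}$ as the smallest number such that
\begin{equation}\label{eq:alpha}
1-\max_yP(Y=y)\le\alpha_{k,t}\,P\Big(\argmin_jU_j\ne Y\Big)
\end{equation}
for every $t$-admissible pair. The left side is the error of the best constant prediction. Thus $\alpha_{k,t}$ measures how much $k$ scores can gain together when any $t$ of them look like independent noise.

The lower bound uses the following distributions. Let $Q$ be a law of $(Z,Y)\in\mathbb{Z}_q^k\times[k]$ such that, given $Y$, the vector $Z$ has full support and any $t$ of its coordinates are independent and uniform. Let $N=qM$, and identify $[N]$ with $[M]\times\mathbb{Z}_q$. For a secret $\sigma\in\mathbb{Z}_q^{k\times M}$, define $\mu_\sigma$ by drawing $(Z,Y)\sim Q$ and independent uniform indices $v_1,\ldots,v_k\in[M]$, and setting
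\[
X_j=(v_j,\ Z_j-\sigma_{j,v_j}).
\]
Under the null law $\mu_0$, the label has the same distribution, but $X$ is uniform and independent of it.

\begin{hypothesis}
Fix $2\le t<k$, $q$, $Q$ as above, and $\eta>0$. Given $N^{(t+1)/2-\eta}$ samples, every polynomial-time test has advantage $o(1)$ in distinguishing $\mu_0$ from $\mu_\sigma$ with a uniformly random secret $\sigma$.
\end{hypothesis}

This is a labeled, $q$-ary version of the planted problem of \citet{fpv}. Our unconditional lower bound is in the statistical query model of \citet{fgrvx}, where $n$ samples are replaced by an oracle $\mathrm{VSTAT}(n)$. Given a function $\psi:[N]^k\times[k]\to[0,1]$ with mean $a$, this oracle may return any number within $\max\{1/n,\sqrt{a(1-a)/n}\}$ of $a$.

\section{Theoretical Results}\label{sec:theory}

Our main result is that the factor $\alpha_{k,t}$ is attainable once the sample size slightly exceeds $N^{t/2}$.

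\begin{theorem}\label{thm:upper}
Fix $2\le t\le k$, $K\ge1$ and $\varepsilon>0$. There are a constant $C=C(k,K,\varepsilon)$ and an efficient learner using at most $CN^{t/2}\log N$ samples such that
\[
\E R(\hat h)\le\alpha_{k,t}R^*+\varepsilon
\]
for all large $N$ and every $K$-bounded distribution.
\end{theorem}

The next result gives lower bounds that match this factor until the sample size approaches $N^{(t+1)/2}$.

\begin{theorem}\label{thm:lower}
Fix $2\le t<k$ and $1\le\alpha<\alpha_{k,t}$. There are $q$, $K$ and $\varepsilon>0$ such that the following hold for every $\eta\in(0,1)$, with $n=\lfloor N^{(t+1)/2-\eta}\rfloor$.
\begin{enumerate}
\item[(a)] Let $N$ be a large multiple of $q$. Every learner that makes at most $\exp(N^{\eta/(t+1)})$ queries to $\mathrm{VSTAT}(n)$ violates \eqref{eq:goal} for some $K$-bounded distribution and some valid oracle.
\item[(b)] Under the planted CSP hypothesis, no efficient learner using $n$ samples satisfies \eqref{eq:goal} for all large $N$ and all $K$-bounded distributions.
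\end{enumerate}
\end{theorem}

The third result describes the factor itself. Recall that $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:factor}
Let $2\le t\le k$.
\begin{enumerate}
\item[(a)] We have $1\le\alpha_{k,t}\le2-2/k$, and $\alpha_{k,t}=1$ if and only if $t=k$. Moreover, $\alpha_{3,2}=4/3$.
\item[(b)] We have $\alpha_{k,t}\le1+11\varphi^{-t}$.
\item[(c)] If $k\ge2(t+1)^2$, then $\alpha_{k,t}\ge1+\varphi^{-t}/(70(t+1)^3)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:steps}
Assume the planted CSP hypothesis. If $2\le t<k$ and $t/2<s<(t+1)/2$, then the smallest factor attainable with $N^s$ samples is $\alpha_{k,t}$. For $k\ge3$, factor $1$ is attainable if $s>k/2$ and is not attainable if $s<k/2$. As $\xi\to0$, the infimum of the exponents $s$ at which $1+\xi$ is attainable for every $k$ is $(\frac12+o(1))\log_\varphi(1/\xi)$.
\end{corollary}

\begin{proof}
The first claim combines Theorems \ref{thm:upper} and \ref{thm:lower}, and the second also uses $\alpha_{k,k-1}>\alpha_{k,k}=1$. By Theorem \ref{thm:factor}, the infimum in the third claim is at most $t/2$ if $11\varphi^{-t}\le\xi$, and at least $(t+1)/2$ if $\varphi^{-t}>70(t+1)^3\xi$.
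\end{proof}

The blocks need not be known in advance.

\begin{corollary}\label{cor:unknown}
Suppose there are $p$ binary features. Consider the partitions into $k$ blocks, each of at most $\log_2N$ features, for which the distribution is $K$-bounded, and assume there is at least one. Theorem \ref{thm:upper} still holds if the learner is given no partition and $R^*$ is also minimized over these partitions.
\end{corollary}

\begin{proof}
Since $p\le k\log_2N$, there are at most $k^p\le N^{k\log_2k}$ partitions. Run the learner for every partition with blocks of the allowed size, reusing the same samples. Choose the output with the smallest error on $O(\log N)$ further samples. By Hoeffding's inequality, its expected risk exceeds that of the best run by an arbitrarily small constant.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

The learner does not estimate the optimal scores. It divides $[N]^k$ into a bounded number of \emph{boxes}, which are sets of the form $B_1\times\cdots\times B_k$, and predicts the most frequent label in each. The aim is to make every choice of scores nearly $t$-admissible within a typical box. Inequality \eqref{eq:alpha} then shows that a constant prediction is competitive there.

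We begin by evening out the marginals, using the splitting device of \citet{dk}. Compute the empirical marginals $\hat P_j$ from $\lceil16N\log N\rceil$ samples, and let $m_j(a)=1+\lfloor N\hat P_j(a)\rfloor$. From then on, whenever block $j$ of a training or test point equals $a$, replace it by one of $m_j(a)$ copies of $a$, chosen uniformly and independently. Each block now has at most $2N$ values, and $R^*$ has not increased.

If $P(X_j=a)\ge1/N$, the Chernoff bound gives $\hat P_j(a)\ge P(X_j=a)/2$ except with probability $N^{-2}$. So with probability at least $1-k/N$, we have $P(X_j=a)\le2m_j(a)/N$ for all $j$ and $a$. By \eqref{eq:bounded}, every new point then has probability at most $K(2/N)^k$. After renaming $2N$ as $N$ and $4^kK$ as $K$, we may therefore assume
\begin{equation}\label{eq:flat}
P(X=x)\le KN^{-k}\qquad\text{for all }x.
\end{equation}

The remaining steps are given in Algorithm \ref{alg}. Its parameters are a depth $L$, tolerances $\gamma_0,\ldots,\gamma_{L-1}\in(0,1]$, and a batch size $n=\ell N^{t/2}$. In Section \ref{sec:proof}, we take $L$, the $\gamma_i$ and $\ell/\log N$ to be constants.

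\begin{algorithm}[ht]
\begin{enumerate}
\item Start with the partition $\mathcal{B}_0=\{[N]^k\}$.
\item For $i=0,\ldots,L-1$, draw two fresh batches whose sizes are independent Poisson variables with mean $n$. Set $r=\lceil K/\gamma_i\rceil$ and $\theta=\gamma_i/(4K)$. Form $\mathcal{B}_{i+1}$ by treating each box $B\in\mathcal{B}_i$ as follows.
\begin{enumerate}
\item (Collision step) For each set $T\subset[k]$ of size $t$, each $j\in T$ and each $y\in[k]$, form an $N\times N^{t-1}$ matrix $A$. Its entry $A(a,w)$ counts the samples in the first batch with
\[
X\in B,\qquad Y=y,\qquad X_j=a,\qquad X_{T\setminus\{j\}}=w.
\]
Form $A'$ from the second batch in the same way, and put $\hat G=(AA'^\top+A'A^\top)/(2\ell^2)$.
\item (Clustering step) Take orthonormal eigenvectors for the $r$ largest eigenvalues of each $\hat G$. Multiply them by $\sqrt N$, clip their entries to $[-1/\theta,1/\theta]$, and round toward zero to multiples of $\theta$. Two values of block $j$ are in the same cluster if every rounded vector computed for this $B$ and $j$ agrees at them.
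\item (Splitting step) Divide $B$ into boxes according to the clusters of $x_1,\ldots,x_k$.
\end{enumerate}
\item Draw $\lceil n\rceil$ fresh samples. In each box of $\mathcal{B}_L$, predict a most frequent label.
\end{enumerate}
\caption{Recursive spectral partitioning of order $t$}
\label{alg}
\end{algorithm}

There are at most $k^{t+1}$ triples $(T,j,y)$. Hence a box in $\mathcal{B}_i$ is split into at most
\[
D(\gamma_i)=(2\theta^{-2}+1)^{rk^{t+1}}
\]
boxes, a number that does not depend on $N$. The algorithm diagonalizes a bounded number of $N\times N$ matrices, so it runs in polynomial time on every input.

\section{Proof of the Main Theoretical Result}\label{sec:proof}

We prove Theorem \ref{thm:upper} through five lemmas, assuming \eqref{eq:flat} in the first three. We also use the bound $\alpha_{k,t}\le2$, whose proof in Section \ref{sec:factor} does not depend on this section.

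Fix a box $B$ and a triple $(T,j,y)$, and define the matrices
\[
\nu(a,w)=P\big(X\in B,\ Y=y,\ X_j=a,\ X_{T\setminus\{j\}}=w\big),\qquad G=N^t\nu\nu^\top.
\]
The entries of $\nu$ are at most $KN^{-t}$ and sum to at most one. So $G$ is positive semidefinite with trace at most $K$. For matrices, $\|\cdot\|$ denotes the operator norm.

\begin{lemma}\label{lem:collision}
If $N$ is large and $\log N\le\ell\le\log^2N$, then $\E\|\hat G-G\|\le C\sqrt{(\log N)/\ell}$, where $C$ depends only on $K$ and $t$.
\end{lemma}

\begin{proof}
We use the main theorem of \citet{tropp}. If $S_w$ are independent centered $N\times N$ random matrices and $N\ge2$, then for an absolute constant $C_0$,
\[
\E\Big\|\sum_wS_w\Big\|\le C_0\big(\sqrt{v\log N}+J\log N\big),
\]
where $v=\max\{\|\sum_w\E S_wS_w^\top\|,\|\sum_w\E S_w^\top S_w\|\}$ and $J^2=\E\max_w\|S_w\|^2$.

The entries of $A$ and $A'$ are independent Poisson variables with means $n\nu(a,w)\le\lambda:=K\ell N^{-t/2}$. In particular, $\E AA'^\top=\ell^2G$. Note that $\lambda\le1$, and that $N\lambda\le K\ell$ because $t\ge2$. Let $A_w$ and $A_w'$ be the columns, and put $S_w=A_wA_w'^\top-\E A_wA_w'^\top$. We have
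\[
\E S_wS_w^\top\preceq\E\|A_w'\|_2^2\cdot\E A_wA_w^\top,
\]
and the same bound holds for $\E S_w^\top S_w$. Therefore
\[
v\le N^{t-1}\cdot N(\lambda+\lambda^2)(\lambda+N\lambda^2)\le2K^2\ell^2(1+K\ell)=O(\ell^3).
\]

Each column sum is Poisson with mean at most $K\ell$, so $P(\|A_w\|_1\ge x)\le e^{2K\ell-x}$. There are at most $e^{t\ell}$ columns, and hence $\E\max_w\|A_w\|_1^2=O(\ell^2)$. Also,
\[
\E\max_{a,w}A(a,w)^2\le4+\sum_{a,w}\E\big[A(a,w)^2\one_{\{A(a,w)\ge3\}}\big]=4+O(N^t\lambda^3)=O(1).
\]
Since $\|A_w\|_2^2\le\|A_w\|_1\|A_w\|_\infty$, the Cauchy--Schwarz inequality gives $\E\max_w\|A_w\|_2^2=O(\ell)$. Now $\|S_w\|\le\|A_w\|_2\|A_w'\|_2+N\lambda^2$, and $A$ is independent of $A'$, so $J=O(\ell)$. Substituting these bounds and dividing by $\ell^2$ proves the lemma.
\end{proof}

For $u:[N]\to[0,1]$, let $\bar u$ be the function obtained by replacing $u$ with its unweighted average on each cluster of block $j$.

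\begin{lemma}\label{lem:cluster}
Suppose the clustering step uses tolerance $\gamma$, and $\|\hat G-G\|\le\gamma$. Then for all $u:[N]\to[0,1]$ and $b:[N]^{t-1}\to[0,1]$,
\[
\Big|\sum_{a,w}\nu(a,w)\,\big(u(a)-\bar u(a)\big)\,b(w)\Big|\le2\sqrt\gamma.
\]
\end{lemma}

\begin{proof}
Put $z=u-\bar u$, so $\|z\|_\infty\le1$. Let $\psi$ be one of the $r$ leading eigenvectors multiplied by $\sqrt N$, and let $\tilde\psi$ be its rounded version. Entrywise, $|\psi-\tilde\psi|\le\theta\psi^2+\theta$, so $\|\psi-\tilde\psi\|_1\le2\theta N$. Since $\tilde\psi$ is constant on clusters, it is orthogonal to $z$. Thus $|z^\top\psi|\le2\theta N$.

By Weyl's inequality, all eigenvalues of $\hat G$ are at most $2K$, and those after the first $r$ are at most $K/(r+1)+\gamma\le2\gamma$. Using $r\le2K/\gamma$ and $\theta=\gamma/(4K)$, we obtain
\[
\frac{z^\top Gz}{N}\le\gamma+\frac{z^\top\hat Gz}{N}\le\gamma+2\gamma+2Kr(2\theta)^2\le4\gamma.
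\]
Finally, $|z^\top\nu b|^2\le N^{t-1}\|\nu^\top z\|_2^2=z^\top Gz/N$.
\end{proof}

For a box with $P(B):=P(X\in B)>0$, let $P_B$, $\E_B$ and $H_B$ denote probability, expectation and entropy given $X\in B$. We measure the dependence within $B$ in two ways:
\begin{align*}
\Delta(B)&=\max\Big|\E_B\Big[\one_{\{Y=y\}}\prod_{j\in T}u_j(X_j)\Big]-P_B(Y=y)\prod_{j\in T}\E_Bu_j(X_j)\Big|,\\
\Phi(B)&=H_B(Y)+\sum_{j=1}^kH_B(X_j)-H_B(X,Y).
\end{align*}
The maximum is over all labels $y$, sets $T$ of size $t$, and functions $u_j:[N]\to[0,1]$. The quantity $\Phi(B)$ is the Kullback--Leibler divergence of the joint law from the product of its $k+1$ marginals, so it is nonnegative.

\begin{lemma}\label{lem:drop}
Suppose $B$ is split into boxes $B'$ with tolerance $\gamma$, and all the matrices computed for $B$ satisfy $\|\hat G-G\|\le\gamma$. Then
\[
\Phi(B)-\sum_{B'}P_B(B')\Phi(B')\ge2\Big(\Delta(B)-\frac{4k^2\sqrt\gamma}{P(B)}\Big)_+^2.
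\]
\end{lemma}

\begin{proof}
Let $C_j$ be the cluster of $X_j$, and let $C=(C_1,\ldots,C_k)$. Then
\begin{align*}
\sum_{B'}P_B(B')\Phi(B')&=H_B(Y\mid C)+\sum_jH_B(X_j\mid C)-H_B(X,Y\mid C)\\
&\le H_B(Y\mid C)+\sum_j\big(H_B(X_j)-H_B(C_j)\big)-H_B(X,Y)+H_B(C).
\end{align*}
So the decrease in $\Phi$ is at least $H_B(Y)+\sum_jH_B(C_j)-H_B(C,Y)$. By Pinsker's inequality, this is at least $2\tau^2$, where $\tau$ is the total variation distance between the conditional law of $(C_1,\ldots,C_k,Y)$ and the product of its marginals.

Take $y$, $T$ and $u_j$ attaining $\Delta(B)$, and replace the $u_j$ by $\bar u_j$ one at a time. By Lemma \ref{lem:cluster}, the first term in the definition of $\Delta(B)$ changes by at most $2t\sqrt\gamma/P(B)$. The same lemma with $b=1$, summed over the labels, shows that each $\E_Bu_j(X_j)$ changes by at most $2k\sqrt\gamma/P(B)$. The total change is at most $2t(k+1)\sqrt\gamma/P(B)\le4k^2\sqrt\gamma/P(B)$. After the replacement, the expression is at most $\tau$, because $\bar u_j(X_j)$ is a function of $C_j$ with values in $[0,1]$.
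\end{proof}

We next reduce arbitrary scores to a bounded number of levels. Let $U_j$ be a real random variable with quantile function $F_j^{-1}$. By spreading each atom with an independent uniform variable, we can write $U_j=F_j^{-1}(V_j)$, where $V_j$ is uniform on $(0,1)$ and is a function of $U_j$ and its own auxiliary variable. For an integer $q$, set
\begin{equation}\label{eq:levels}
Z_j=\lceil qV_j\rceil\in[q],\qquad g_j(z)=F_j^{-1}\big((z-\tfrac12)/q\big).
\end{equation}

\begin{lemma}\label{lem:round}
If every pair $(Z_i,Z_j)$ with $i\ne j$ takes each value with probability at most $2/q^2$, then
\[
P\Big(\argmin_jU_j\ne\argmin_jg_j(Z_j)\Big)\le2k^2/q.
\]
\end{lemma}

\begin{proof}
Fix $i<j$, and divide $(0,1)^2$ into $q^2$ equal squares. The set $\{(v,v'):F_i^{-1}(v)\le F_j^{-1}(v')\}$ is preserved by decreasing $v$ and increasing $v'$. On each of the $2q-1$ antidiagonals of the grid, at most one square therefore meets both this set and its complement. Rounding can change the comparison of $i$ with $j$ only in these squares, which have total probability at most $4/q$. Summing over the pairs gives the bound.
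\end{proof}

\begin{lemma}\label{lem:vote}
For every $\varepsilon>0$ there is $\delta_0=\delta_0(k,\varepsilon)>0$ with the following property. If $\Delta(B)\le\delta_0$, then for all scores $f$,
\[
1-\max_yP_B(Y=y)\le\alpha_{k,t}\,P_B\big(h_f(X)\ne Y\big)+\varepsilon.
\]
\end{lemma}

\begin{proof}
Work under $P_B$, and apply \eqref{eq:levels} to $U_j=f_j(X_j)$ with $q=\lceil8k^2/\varepsilon\rceil$. Taking $u_j(a)=P_B(Z_j=z_j\mid X_j=a)$ in the definition of $\Delta(B)$ gives
\begin{equation}\label{eq:almost}
\big|P_B(Y=y,\ Z_T=z_T)-P_B(Y=y)\,q^{-t}\big|\le\delta_0
\end{equation}
for all $y$, $z_T$ and $|T|=t$. If $\delta_0\le q^{-t}/k$, summing these inequalities verifies the assumption of Lemma \ref{lem:round}. So rounding changes the prediction with probability at most $\varepsilon/4$.

The laws on $[q]^k\times[k]$ form a compact set that does not depend on $N$, and the left side of \eqref{eq:almost} is continuous on it. Hence, for $\delta_0$ small enough, $(Z,Y)$ is within total variation distance $\varepsilon/6$ of a pair $(Z',Y')$ for which all these differences vanish. The scores $g_j(Z_j')$ and the label $Y'$ are $t$-admissible. By \eqref{eq:alpha},
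\[
1-\max_yP_B(Y=y)\le\frac\varepsilon6+\alpha_{k,t}\Big(P_B\big(h_f(X)\ne Y\big)+\frac\varepsilon4+\frac\varepsilon6\Big).
\]
The claim follows from $\alpha_{k,t}\le2$.
\end{proof}

With these lemmas, we can choose the parameters and bound the risk.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $\varepsilon\le1$. Let $\delta_0\le1$ be given by Lemma \ref{lem:vote} for $\varepsilon/4$. Put $\delta=\varepsilon\delta_0/8$ and $L=\lceil\log(kK)/(2\delta^2)\rceil$, and define
\[
M_0=1,\qquad\gamma_i=\Big(\frac{\delta}{4k^2M_i}\Big)^2,\qquad M_{i+1}=M_iD(\gamma_i).
\]
Then $|\mathcal{B}_i|\le M_i$, and none of these numbers depends on $N$.

Take $\ell=C_1\log N$. Each level uses fresh samples, so Lemma \ref{lem:collision} applies conditionally on the earlier levels. By Markov's inequality, the probability that some matrix at some level $i$ has $\|\hat G-G\|>\gamma_i$ is at most $CC_1^{-1/2}\sum_{i<L}M_ik^{t+1}/\gamma_i$. Choose $C_1\ge1$ to make this at most $\varepsilon/8$. If the Poisson batches require more than $4Ln$ samples in total, we stop and output a constant classifier. This event, and the failure of the preprocessing, have probability $o(1)$. Thus the learner uses $O(N^{t/2}\log N)$ samples, and all these failures together have probability at most $\varepsilon/4$ for large $N$. Suppose none occurs.

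Let $\Phi_i$ and $\Delta_i$ be the averages of $\Phi(B)$ and $\Delta(B)$ over $B\in\mathcal{B}_i$, with weights $P(B)$. Lemma \ref{lem:drop} and Jensen's inequality give
\[
\Phi_i-\Phi_{i+1}\ge2\big(\Delta_i-4k^2M_i\sqrt{\gamma_i}\big)_+^2=2(\Delta_i-\delta)_+^2.
\]
By \eqref{eq:flat}, $H(X,Y)\ge k\log N-\log K$, so $\Phi_0\le\log(kK)\le2L\delta^2$. Since $\Phi_L\ge0$, some level $i<L$ has $\Delta_i\le2\delta$. At this level, the boxes with $\Delta(B)>\delta_0$ have total probability at most $2\delta/\delta_0=\varepsilon/4$. Applying Lemma \ref{lem:vote} to the other boxes, with optimal scores $f$, yields
\[
\sum_{B\in\mathcal{B}_i}P(B)\Big(1-\max_yP_B(Y=y)\Big)\le\alpha_{k,t}R^*+\frac\varepsilon2.
\]

The left side is the smallest risk of a classifier that is constant on the boxes of $\mathcal{B}_i$. It cannot increase under refinement, so the same bound holds for $\mathcal{B}_L$. The empirical vote exceeds this smallest risk by at most $\sum_{B,y}|\hat P(B,y)-P(B,y)|$, where $P(B,y)=P(X\in B,Y=y)$ and $\hat P$ is its empirical version. This sum has expectation at most $\sqrt{kM_L/n}\le\varepsilon/4$ for large $N$. Adding the failure probability completes the proof.
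\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

We first show that a single query almost never separates $\mu_\sigma$ from $\mu_0$. The Boolean analogue is due to \citet{fpv}, and the tensor power argument below follows \citet{bbhls}.

\begin{lemma}\label{lem:query}
Fix $Q$ as in Section \ref{sec:problem} and $\eta\in(0,1)$, and let $n=\lfloor N^{(t+1)/2-\eta}\rfloor$. Let $\psi$ take values in $[0,1]$, with mean $a_0$ under $\mu_0$ and mean $a_\sigma$ under $\mu_\sigma$. For large $N$, uniformly in $\psi$, a uniformly random secret satisfies
\[
P\Big(4n(a_\sigma-a_0)^2>a_0(1-a_0)\Big)\le\exp\big(-2N^{\eta/(t+1)}\big).
\]
\end{lemma}

\begin{proof}
Let $\omega=e^{2\pi i/q}$. For each label of positive probability, expand
\[
q^kQ(z\mid y)=1+\sum_{\kappa\in\mathbb{Z}_q^k\setminus\{0\}}c_y(\kappa)\,\omega^{\kappa\cdot z}.
\]
By $t$-wise uniformity, $c_y(\kappa)=0$ unless $\kappa$ has at least $t+1$ nonzero entries. By Parseval's identity, $\sum_\kappa|c_y(\kappa)|^2\le q^k$. At the point with $x_j=(v_j,b_j)$ and label $y$, the likelihood ratio $\Lambda_\sigma=d\mu_\sigma/d\mu_0$ is this function evaluated at $z_j=b_j+\sigma_{j,v_j}$. Averaging over the $b_j$ and then the $v_j$, we find the inner product in $L^2(\mu_0)$:
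\[
\Gamma:=\langle\Lambda_\sigma-1,\Lambda_{\sigma'}-1\rangle=\sum_yQ(y)\sum_{\kappa\ne0}|c_y(\kappa)|^2\prod_{j=1}^k\Big(\frac1M\sum_{v=1}^M\omega^{\kappa_j(\sigma_{j,v}-\sigma'_{j,v})}\Big).
\]

Let $\sigma$ and $\sigma'$ be independent and uniform, and let $m=2\lceil N^{\eta/(t+1)}\rceil$. The $k$ factors in each product are independent and have modulus at most one. If $\kappa_j\ne0$, the $j$-th factor is an average of $M$ independent centered variables of modulus one, so its $L^m$ norm is $O(\sqrt{m/M})$ by Hoeffding's inequality. Thus $\|\Gamma\|_{L^m}=O((m/N)^{(t+1)/2})$, and $4n\|\Gamma\|_{L^m}=O(N^{-\eta/2})\le e^{-2}$ for large $N$.

We have $a_\sigma-a_0=\langle\psi-a_0,\Lambda_\sigma-1\rangle$ and $\langle\psi-a_0,\psi-a_0\rangle\le a_0(1-a_0)$. The Cauchy--Schwarz inequality in the $m$-th tensor power gives
\[
\E(a_\sigma-a_0)^m=\big\langle(\psi-a_0)^{\otimes m},\ \E(\Lambda_\sigma-1)^{\otimes m}\big\rangle\le\big(a_0(1-a_0)\big)^{m/2}\,(\E\Gamma^m)^{1/2}.
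\]
Since $m$ is even, Markov's inequality bounds the probability in the lemma by $(4n\|\Gamma\|_{L^m})^{m/2}\le e^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $\alpha<\alpha_{k,t}$, there are a $t$-admissible pair $(U,Y)$ and $\varepsilon>0$ with
\[
R_0:=1-\max_yP(Y=y)\ge\alpha P\Big(\argmin_jU_j\ne Y\Big)+4\varepsilon.
\]
Apply \eqref{eq:levels} with $q=\lceil8k^2/\varepsilon\rceil$, and identify $[q]$ with $\mathbb{Z}_q$. With probability $\varepsilon/4$, replace $Z$ by an independent uniform vector. The resulting law $Q$ has the properties required in Section \ref{sec:problem}. Each $\mu_\sigma$ has uniform block marginals and is $K$-bounded with $K=q^k$.

Under $\mu_\sigma$, consider the scores $f_j(v,b)=g_j(b+\sigma_{j,v})$. By Lemma \ref{lem:round}, their error exceeds that of $\argmin_jU_j$ by at most $\varepsilon/2$. As $\alpha\le2$, every $\mu_\sigma$ satisfies
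\begin{equation}\label{eq:gap}
\alpha R^*+\varepsilon\le R_0-2\varepsilon.
\end{equation}
Under $\mu_0$, on the other hand, every classifier has error at least $R_0$.

For (a), let the oracle answer $a_0$ whenever this is valid, and $a_\sigma$ otherwise. Put $d=|a_\sigma-a_0|$. Outside the event in Lemma \ref{lem:query}, we have $4nd^2\le a_\sigma(1-a_\sigma)+d$. So either $d\le1/n$ or $3nd^2\le a_\sigma(1-a_\sigma)$, and the answer $a_0$ is valid.

Fix the internal randomness of the learner, and run it with the answers $a_0$. This determines its queries and its output independently of $\sigma$. Treat the loss of the output as one more query. By a union bound, with probability $1-o(1)$ over $\sigma$, none of these queries falls in the event of Lemma \ref{lem:query}. In that case the actual run is the same, and its output has error at least $R_0-1/(4\sqrt n)$ under $\mu_\sigma$. Averaging, some $\sigma$ gives expected error at least $R_0-o(1)$. By \eqref{eq:gap}, this violates \eqref{eq:goal}.

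For (b), suppose such a learner exists. Train it on $n$ samples, and accept if it classifies one more sample correctly. The acceptance probability is at most $1-R_0$ under $\mu_0$, and at least $1-R_0+2\varepsilon$ under every $\mu_\sigma$. This contradicts the hypothesis, applied with $\eta/2$.
\end{proof}

\begin{remark}
For $k=3$, it is enough to assume the hardness of noisy sparse linear equations over prime fields \citep{alek,dijl}. Specifically, assume that for every fixed prime $q$, noise rate $\rho>0$ and $\eta>0$, no polynomial-time test distinguishes $M^{3/2-\eta}$ planted equations from equations with uniform right sides. Each equation involves three random unknowns out of $3M$, with uniform nonzero coefficients, and its right side is replaced by a uniform value with probability $\rho$.

Divide the unknowns into three equal groups. Keep the constant fraction of equations that have one unknown from each group, with coefficient $1$ in some group $y$ and $-1$ in the other two. If the indices are $v_j$ and the right side is $c$, choose $b\in\mathbb{Z}_q^3$ uniformly subject to $b_y-\sum_{j\ne y}b_j=-c$, and output $X_j=(v_j,b_j)$ and $Y=y$. This produces $\mu_0$ or $\mu_\sigma$, where $Z_Y=\sum_{j\ne Y}Z_j$ except with probability at most $\rho$. Reading the $Z_j\in\{0,\ldots,q-1\}$ as scores gives $R^*\le\frac12+\frac1{2q}+\rho$, while $R_0=\frac23$. The test in (b) then rules out every factor below $4/3$.
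\end{remark}

\section{The Optimal Factor}\label{sec:factor}

Theorem \ref{thm:factor} rests on two lemmas about limited independence. The first is an upper bound. Its proof starts with the orthogonal polynomial bound used by \citet{bgp} and with the classical structure of extremal laws in discrete moment problems \citep{prek}. The sharp base then comes from the maximum principle.

\begin{lemma}\label{lem:golden}
If the events $E_1,\ldots,E_r$ are $2d$-wise independent, then
\[
P(\text{no }E_j\text{ occurs})\le\prod_{j=1}^r\big(1-P(E_j)\big)+2\varphi^{-2d}.
\]
\end{lemma}

\begin{proof}
We may assume $d\ge1$ and $0<P(E_j)<1$. Write $1-P(E_j)=e^{-\lambda_j}$ and $\lambda=\sum_j\lambda_j$. Let $S=\sum_j\one_{E_j}\xi_j$, where $\xi_j$ is Poisson$(\lambda_j)$ conditioned to be positive, independently of everything else. The summands are $2d$-wise independent Poisson variables. So $S$ has the same first $2d$ moments as Poisson$(\lambda)$, and all its moments are finite. Call a law on the nonnegative integers \emph{$\lambda$-matching} if it has these first $2d$ moments. We must show that $P(S=0)\le e^{-\lambda}+2\varphi^{-2d}$.

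\emph{Step 1: a crude bound.} Let $c_i$ be the orthonormal Charlier polynomials for Poisson$(\lambda)$, which satisfy $c_i(0)^2=\lambda^i/i!$. Put $W=\sum_{i\le d}c_i(0)c_i$. Under any $\lambda$-matching law, $P(S=0)W(0)^2\le\E W(S)^2=W(0)$. Therefore
\begin{equation}\label{eq:crude}
P(S=0)\le\Big(\sum_{i=0}^d\frac{\lambda^i}{i!}\Big)^{-1}\le2e^{-\min(\lambda,d)}.
\end{equation}
The last inequality holds because $d$ is a median of Poisson$(d)$. Since $e>\varphi^2$, this proves the lemma when $\lambda\ge d$. Assume from now on that $\lambda<d$.

\emph{Step 2: an extremal law.} Among the $\lambda$-matching laws with mass at least $P(S=0)$ at zero, choose one with the smallest moment of order $2d+1$. It exists because a bound on this moment gives tightness and uniform integrability of the lower powers. We may replace the law of $S$ by this one.

Its support cannot contain positive integers $a_1<\cdots<a_{d+1}$ with all gaps at least two. Otherwise, consider the divided difference on the $2d+2$ nodes $a_1-1,a_1,\ldots,a_{d+1}-1,a_{d+1}$. It is a signed measure that is positive at each $a_i$ and negative at each $a_i-1$. It integrates polynomials of degree at most $2d$ to zero, and $s^{2d+1}$ to one. Subtracting a small multiple of it from the law would contradict minimality.

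Covering the positive support points greedily by pairs $\{a_i,a_i+1\}$, and adding pairs if necessary, we see that the support lies among the $2d+1$ distinct zeros of a polynomial
\[
\Omega(s)=s\prod_{i=1}^d(s-a_i)(s-a_i-1).
\]
This polynomial is nonnegative on the nonnegative integers.

\emph{Step 3: growth of the generating function.} Let $g(z)=\E z^S$, which is a polynomial. For $x\ge1$, let $I$ be the polynomial of degree at most $2d$ that interpolates $s\mapsto x^s$ at the zeros of $\Omega$. All derivatives of this function are nonnegative, so the remainder formula gives $I(s)\le x^s$ on the nonnegative integers. Since $\E I(S)$ equals the Poisson expectation of $I$,
\[
g(x)=\E I(S)\le e^{\lambda(x-1)}.
\]
For $0\le x<1$, keep each of $S$ items independently with probability $1-x$. The number kept is $\lambda(1-x)$-matching, as its factorial moments show, and it is zero with probability $g(x)$. So \eqref{eq:crude} gives $g(x)\le2e^{\lambda(x-1)}$. It follows that the entire function $F(z)=g(z)-e^{\lambda(z-1)}$ satisfies
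\[
|F(z)|\le3e^{\lambda(|z|-1)}\qquad\text{for all }z\in\mathbb{C}.
\]
By the matching of moments, $F$ vanishes to order at least $2d+1$ at $z=1$.

\emph{Step 4: the maximum principle.} Let $z(\zeta)=1+\sqrt5\,\zeta+\zeta^2$. On the unit circle, $|z(\zeta)|=\sqrt5+2\operatorname{Re}\zeta$. Hence the entire function
\[
\zeta^{-(2d+1)}\,F(z(\zeta))\,\exp\big(-\lambda(\sqrt5-1+2\zeta)\big)
\]
has modulus at most $3$ on the circle, and therefore on the disc. At $\zeta=-1/\varphi$, both $z(\zeta)$ and $\sqrt5-1+2\zeta$ vanish. We conclude that
\[
P(S=0)-e^{-\lambda}=F(0)\le3\varphi^{-(2d+1)}\le2\varphi^{-2d}.\qedhere
\]
\end{proof}

The second lemma shows that the base $\varphi$ cannot be improved. Indeed, under the density $1+H$ below, the events $\{v_j\le\beta\}$ are $t$-wise independent.

\begin{lemma}\label{lem:construct}
Let $t\ge2$, $m=t+1$ and $\beta=1/(m+1)$. There are an integer $l<2m^2$ and a function $H:[0,1]^l\to[-1,1]$ with the following properties.
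\begin{enumerate}
\item[(i)] Integrating out all but at most $t$ of the variables of $H$ gives zero.
\item[(ii)] $H$ is constant on $(\beta,1]^l$, and its integral over this cube is at least $\varphi^{-m}/(16m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=1/m$, so that $(1-\beta)r=\beta$ and $1-\beta=1/(1+r)$. For complex $u$ with $|u|>r$, define
\[
\chi_u(v)=\begin{cases}-u,&v\le\beta,\\[2pt] \dfrac{1+ru}{1+r/u},&v>\beta,\end{cases}
\qquad
H_l(v_1,\ldots,v_l)=\frac1{2\pi i}\oint_{|u|=1}\frac{\prod_{j=1}^l\chi_u(v_j)}{u^{m+1}}\,du.
\]
The function $H_l$ is real by conjugation symmetry. On the unit circle $|\chi_u(v)|=1$, so $|H_l|\le1$. As $u\to\infty$, we have $\chi_u(v)=O(|u|)$, whereas
\[
\int_0^1\chi_u(v)\,dv=-\beta u+(1-\beta)ru+O(1)=O(1).
\]
After integrating out all but at most $m-1$ variables, the integrand is therefore analytic for $|u|>r$ and is $O(|u|^{-2})$. Expanding the contour proves (i) for every $l$.

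Clearly $H_l$ is constant on $(\beta,1]^l$. Its integral $a_l$ over this cube is the Laurent coefficient of $u^m$ in $b(u)^l$ on the unit circle, where
\[
b(u)=\frac{1+ru}{(1+r)(1+r/u)}.
\]
On that circle, $|b|=1/(1+r)$. So $|a_l|\le(1+r)^{-l}$, and $\sum_{l\ge0}a_l$ is the coefficient of $u^m$ in
\[
\frac1{1-b(u)}=\frac{(1+r)(u+r)}{r(u_+-u)(u-u_-)},\qquad u_\pm=\frac{1\pm\sqrt{5+4r}}2.
\]
Here $|u_-|<1<u_+$, so only the pole at $u_+$ contributes. Also $u_+\le\varphi+r/\sqrt5$, which gives $u_+^m\le\varphi^me^{1/(\sqrt5\varphi)}\le\frac43\varphi^m$. Consequently,
\[
\sum_{l\ge0}a_l=\frac{(1+r)(u_++r)}{r\sqrt{5+4r}}\,u_+^{-m-1}\ge\frac m3\,u_+^{-m}\ge\frac m4\,\varphi^{-m}.
\]
The terms with $l\ge2m^2$ sum to at most $(m+1)4^{-m}$, which is at most $\frac m8\varphi^{-m}$ because $m\ge3$. Hence one of the first $2m^2$ terms is at least $\varphi^{-m}/(16m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
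We start with the upper bounds. Let $(U,Y)$ be $t$-admissible. Write $\pi_y=P(Y=y)$, $R_0=1-\max_y\pi_y$ and $R=P(\argmin_jU_j\ne Y)$. For $\pi_y>0$, let $w_y=P(\argmin_jU_j=y\mid Y=y)$.

The comparison of two scores is independent of $Y$, so $w_y+w_z\le1$ for $y\ne z$. If every $w_y\le1/2$, then $R\ge1/2$. If some $w_z>1/2$, then $R\ge\pi_z(1-w_z)+(1-\pi_z)w_z\ge\min(1/2,1-\pi_z)$. In both cases,
\begin{equation}\label{eq:half}
R\ge\min(1/2,R_0).
\end{equation}
Since $R_0\le1-1/k$, this gives $\alpha_{k,t}\le2-2/k$. If $t=k$, then $Y$ is independent of $U$, so $R\ge R_0$ and $\alpha_{k,k}\le1$.

For (b), condition on $Y=y$ and on $U_y$. The events that class $j$ beats class $y$, for $j\ne y$, are then $(t-1)$-wise independent. Lemma \ref{lem:golden} with $d=\lfloor(t-1)/2\rfloor$ gives $w_y\le w_y^\circ+2\varphi^{2-t}$. Here $w_y^\circ$ is the probability that $y$ wins when the scores are fully independent with the same marginals. The $w_y^\circ$ sum to one, so $R_0\le R+2\varphi^{2-t}$. By \eqref{eq:half}, either $R_0\le R$ or $R\ge1/2$. Hence $R_0\le(1+4\varphi^{2-t})R\le(1+11\varphi^{-t})R$.

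We turn to the lower bounds. In each construction, $Y$ is uniform on the first $k_0\le k$ classes, whose scores lie in $[0,1]$, and the other classes have the constant score $2$. If such a pair is $t$-admissible and the true class wins with probability $1/k_0+\epsilon$, where $\epsilon\ge0$, then
\[
\alpha_{k,t}\ge\frac{1-1/k_0}{1-1/k_0-\epsilon}\ge1+\epsilon.
\]
Independent uniform scores give $\alpha_{k,t}\ge1$.

For $k_0=3$ and $t=2$, let the two incorrect classes have independent uniform scores, and let $U_Y$ be their sum modulo one. Given $Y$, any two scores are independent and uniform. The true class wins when the sum exceeds one, which has probability $1/2$. So $\alpha_{3,2}\ge4/3$, matching the upper bound.

For any $t<k$, take $k_0=t+1$. Let $\psi=1$ on $[1/4,3/4]$ and $\psi=-1$ elsewhere. Given $Y=y$, let the scores have density
\[
1+\psi(u_y)\prod_{j\ne y}\operatorname{sgn}(u_j-\tfrac12).
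\]
Every factor has integral zero, so the pair is $t$-admissible. Here $\epsilon=\int_0^1\psi(v)\min(v,1-v)^t\,dv>0$, which completes (a).

For (c), take $l$, $\beta$ and $H$ from Lemma \ref{lem:construct}, and let $k_0=l+1\le2m^2\le k$. Given $Y=y$, let the scores have density
\[
1+\one_{\{u_y>\beta\}}\,H\big((u_j)_{j\ne y}\big).
\]
Property (i) makes the pair $t$-admissible. If $u_y>\beta$ and $y$ wins, then all the scores exceed $\beta$. On this cube $H$ is constant, and $y$ wins on a fraction $1/k_0$ of it. By property (ii),
\[
\epsilon\ge\frac{1-\beta}{k_0}\cdot\frac{\varphi^{-m}}{16m}\ge\frac{3\varphi^{-m}}{128m^3}\ge\frac{\varphi^{-t}}{70(t+1)^3}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

We have studied how closely an efficient learner can approach the best disjoint classifier when the number of classes is fixed and the dependence between blocks is bounded. With about $N^{t/2}$ samples, a learner can find the structure that is visible in any $t$ blocks at a time. What remains is a $t$-admissible problem, and under the planted CSP hypothesis the loss $\alpha_{k,t}$ on that problem cannot be avoided. Matching the best classifier then takes about $N^{k/2}$ samples, whereas any fixed factor above one is attainable with an exponent that does not depend on $k$.

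The results concern the exponent of $N$. The constant in Theorem \ref{thm:upper} comes from an iterated regularity argument and is of tower type, so Algorithm \ref{alg} is not a practical method. Its output is a decision tree, which need not be a disjoint classifier. It also uses the samples directly, and we do not claim that it can be run with statistical queries. Finally, the setting has more samples than block values, so it does not cover the small gene expression datasets studied by \citet{fl}.

Several questions remain. The lower bound also holds when condition \eqref{eq:bounded} is dropped, but we do not know whether $\alpha_{k,t}$ remains attainable for all distributions. Exact values of $\alpha_{k,t}$ for $2\le t<k$ and $k\ge4$ are not determined here, and neither is the polynomial factor in Theorem \ref{thm:factor}. It would also be useful to attain the same factors with a sample size that is polynomial in $1/\varepsilon$.

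\begin{thebibliography}{99}

\bibitem[Alekhnovich(2003)]{alek} M. Alekhnovich. More on average case vs approximation complexity. In \emph{FOCS}, 2003.

\bibitem[Allen et al.(2015)]{aow} S. R. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. In \emph{FOCS}, 2015.

\bibitem[Barak and Moitra(2016)]{bm} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In \emph{COLT}, 2016.

\bibitem[Benjamini et al.(2012)]{bgp} I. Benjamini, O. Gurel-Gurevich, and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

\bibitem[Brennan et al.(2021)]{bbhls} M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In \emph{COLT}, 2021.

\bibitem[Daniely et al.(2013)]{dls} A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In \emph{NIPS}, 2013.

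\bibitem[Dao et al.(2023)]{dijl} Q. Dao, Y. Ishai, A. Jain, and H. Lin. Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. In \emph{CRYPTO}, 2023.

\bibitem[Diakonikolas and Kane(2016)]{dk} I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. In \emph{FOCS}, 2016.

\bibitem[Duke et al.(1995)]{dlr} R. A. Duke, H. Lefmann, and V. R\"odl. A fast approximation algorithm for computing the frequencies of subgraphs in a given graph. \emph{SIAM Journal on Computing}, 24, 1995.

\bibitem[Emamjomeh-Zadeh et al.(2021)]{ewlk} E. Emamjomeh-Zadeh, C.-Y. Wei, H. Luo, and D. Kempe. Adversarial online learning with changing action sets: efficient algorithms with approximate regret bounds. In \emph{ALT}, 2021. arXiv:2003.03490.

\bibitem[Even et al.(1998)]{eglnv} G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veli\v{c}kovi\'c. Efficient approximation of product distributions. \emph{Random Structures and Algorithms}, 13, 1998.

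\bibitem[Feldman et al.(2017)]{fgrvx} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{Journal of the ACM}, 64, 2017.

\bibitem[Feldman et al.(2018)]{fpv} V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM Journal on Computing}, 47, 2018.

\bibitem[Fraiman and Li(2021)]{fl} N. Fraiman and Z. Li. Classification with nearest disjoint centroids. arXiv preprint, September 2021.

\bibitem[Frieze and Kannan(1999)]{fk} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.

\bibitem[Hazan et al.(2012)]{hks} E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In \emph{COLT}, 2012.

\bibitem[Kothari et al.(2017)]{kmow} P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In \emph{STOC}, 2017.

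\bibitem[Montanari and Sun(2018)]{ms} A. Montanari and N. Sun. Spectral algorithms for tensor completion. \emph{Communications on Pure and Applied Mathematics}, 71, 2018.

\bibitem[Peled et al.(2011)]{pyy} R. Peled, A. Yadin, and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures and Algorithms}, 38, 2011.

\bibitem[Pr\'ekopa(1990)]{prek} A. Pr\'ekopa. The discrete moment problem and linear programming. \emph{Discrete Applied Mathematics}, 27, 1990.

\bibitem[Tao(2006)]{tao} T. Tao. Szemer\'edi's regularity lemma revisited. \emph{Contributions to Discrete Mathematics}, 1, 2006.

\bibitem[Tibshirani et al.(2002)]{tib} R. Tibshirani, T. Hastie, B. Narasimhan, and G. Chu. Diagnosis of multiple cancer types by shrunken centroids of gene expression. \emph{Proceedings of the National Academy of Sciences}, 99, 2002.

\bibitem[Tropp(2016)]{tropp} J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}, 2016.

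\bibitem[Xia and Yuan(2019)]{xy} D. Xia and M. Yuan. On polynomial time methods for exact low-rank tensor completion. \emph{Foundations of Computational Mathematics}, 19, 2019.

\end{thebibliography}

\end{document}
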